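# Polyhedron Attention Below the Buffer: Locating Inputs with Flat and Curved Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyhedron Attention Module (PAM) of Zhu et al. blurs every split of an oblique tree across a buffer. We ask how deep such a tree must be before its attention locates a $p$-dimensional input to within a distance $r$ smaller than the buffer width $w$. Beyond the order $p\log(1/r)$ levels required of any binary tree, PAM needs depth $\Theta(p^{3/2}w/r)$, while a sigmoid-gated tree needs $\Theta(p^2w^2/r^2)$. Curved boundaries do not help sigmoid gates. With PAM's clipped gates, however, they reduce the depth to $O(p\log p\cdot w/r)$. The logarithm is essentially necessary: no gates of slope at most $1/w$ improve this bound by more than a factor $O((\log\log p)^2)$.

## 1 Introduction

Soft decision trees predict by blending models attached to their leaves. These models are local only if an input gives most of its attention to leaves that describe its own neighborhood. In PAM [1], neighboring polyhedrons overlap in a buffer, so one might expect the buffer width to limit how local the attention can be.

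A simple example shows otherwise. Take one feature $x\in[-1,1]$, and let every node send the fraction $\max(x,0)$ of its attention to the left. Every buffer has width 1. Yet the rightmost leaf at depth $D$ receives attention $(1-\max(x,0))^D$, which decays on the scale $1/D$. We measure this effect as follows.

**Definition 1 (Resolution)** *Let $a_l:\mathbb R^p\to[0,1]$ be the leaf attentions of a tree, with $\sum_l a_l=1$. The tree has resolution $r$ if there are anchors $c_l\in\mathbb R^p$ such that*

$$\sum_{l:\ \|x-c_l\|\le r}a_l(x)\ge\frac23\qquad\text{whenever }\|x\|\le1. \tag{1}$$

Norms are Euclidean and logarithms are natural. A tree of resolution $r$ can separate any two classes in the unit ball that are more than $2r$ apart, by giving each leaf the label of the class nearest its anchor.

Early soft trees used sigmoid gates [2]. Gates that saturate exactly were later used for conditional computation [3], and ramp-smoothed trees have been compared with shallow networks [4]. Zhu et al. [1] simulate ReLU networks by letting the buffers shrink to zero, and they propose nonlinear boundaries as future work. We know of no analysis of resolution at a fixed buffer width.

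The closest results come from estimation. Noisy bisection in one dimension is well understood [5]. From $N$ real-valued linear measurements with uniform noise of width $w$, the error decays as $1/N$ [6], and Powell and Whitehouse [7] obtain $O(p^{3/2}w/N)$ for random unit directions. Krieg, Novak and Ullrich [8] locate a vector with $O(\log p)$ adaptive Lipschitz measurements, which they observe exactly. A gate reveals only one random bit, so it is not clear whether nonlinearity helps here.

We show that the least depth for resolution $r\le w$ has the order of $p\log(1/r)$ plus the following quantity.

| Gate | Flat boundaries | Curved boundaries |
|---|---|---|
| Sigmoid | $p^2(w/r)^2$ | $p^2(w/r)^2$ |
| Clipped | $p^{3/2}(w/r)$ | $p(\log p)^{1-o(1)}(w/r)$ |

The contributions are the following.

- We determine the optimal depth of PAM and of sigmoid-gated trees up to absolute constants (Theorems 1 and 3).
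- We construct a tree with curved boundaries that beats every PAM by a factor of order $\sqrt p/\log p$ in the buffer-dependent term (Theorem 2).
- We prove that this construction is optimal among all Lipschitz gates, up to a factor $O((\log\log p)^2)$ (Theorem 4).

## 2 Motivation - Reinterpreting PAM as a Noisy Search

Let $\operatorname{clip}(t)=\max(\min(t,1),0)$. After division by $2U$, the two attention factors at a PAM node [1, Eq. 9] become $g$ and $1-g$, where $g(x)=\operatorname{clip}((Wx+b+U)/2U)$. The buffer has Euclidean width $2U/\|W\|$. We therefore consider the *clipped* and *sigmoid* gates

$$g(x)=\operatorname{clip}(h(x)/w)\qquad\text{and}\qquad g(x)=\frac1{1+e^{-h(x)/w}}, \tag{2}$$

where each node has its own 1-Lipschitz function $h:\mathbb R^p\to\mathbb R$. A tree is *flat* if every $h$ is affine, and *curved* if there is no further restriction. Flat clipped trees give exactly the normalized leaf attentions of PAMs whose buffers have width at least $w$. Curved clipped trees allow every $(1/w)$-Lipschitz gate with values in $[0,1]$.

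Given $x$, walk down the tree, turning left at each node with probability $g(x)$. The attention $a_n(x)$ is the probability of visiting node $n$. Eq. 1 then says that the final leaf locates $x$ with probability at least $2/3$.

The depth $D$ is the largest number of gates on a path, which is one less than the depth as counted in [1]. Coupling the walks of two inputs bounds the total variation distance between their leaf distributions:

$$\mathrm{TV}(a(x),a(x'))\le D\|x-x'\|/w. \tag{3}$$

All theorems use the following assumption, and all implied constants are absolute.

**Assumption 1** *$p\ge3$ and $0<r\le\min(w,1/100)$.*

Searching one coordinate at a time gives the baseline (Appendix A).

**Theorem 1** *Resolution $r$ is attained by a flat clipped tree of depth $O(p\log(1/r)+p^{3/2}w/r)$, and by a flat sigmoid tree of depth $O(p\log(1/r)+p^2w^2/r^2)$.*

## 3 The Proposed Tree with Curved Boundaries

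### 3.1 Reading a partition with clipped gates

A *plan* on $\mathbb R^d$ asks finitely many questions about an input $x$, and then outputs a point determined by the answers. Question $i$ is a map $Q_i:\mathbb R^d\to\{1,\dots,2^{b_i}\}$ chosen using the earlier answers. Its answer is $Q_i(x)$.

Each question also has a radius $\rho_i>0$. The plan is *stable at $x$* if every question $Q_i$ asked on input $x$ is constant on the open ball $B(x,\rho_i)$. The plan uses $\sum_i b_i$ *bits* and has *cost* $\sum_i b_i/\rho_i$. The questions may be random, but the numbers $b_i\ge1$ and $\rho_i$ are fixed in advance.

To read a question $Q$, draw a uniformly random set $T$ of answers and apply the gate

$$g_T(y)=\min\{1,\ \operatorname{dist}(y,Q^{-1}(T))/w\}, \tag{4}$$

where the distance to the empty set is infinite. A left turn proves that $Q(x)\notin T$. By repeating this step, a tree reads a stable question with $O(b_i(1+w/\rho_i))$ gates on average. Distances to unions of cells were used as noiseless measurements in [8].

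### 3.2 Widening the margin via recursion

We start from the Voronoi cells of a random point set, an idea familiar from coding [9] and related to random partitions of metric spaces [10]. At scale $R$, naming a cell takes about $d$ bits, and the input lies about $R/d$ from a cell wall. Asking for the cell directly therefore costs about $d^2/R$, which is worse than coordinate search.

Instead, we first ask where the input lies *inside its still unknown cell*. After estimating $K$ coordinates of its offset from the cell center, we translate the whole point set toward the input. This widens the margin to about $KR/d$. We then estimate $2K$ further coordinates, and so on. Each estimate is the original problem in a smaller dimension. The name of the cell is asked last, when the margin has order $R$.

**Lemma 1** *There is an absolute constant $C$ with the following property. For all $d\ge1$, $R>0$ and $0<\eta\le1/2$, there is a random plan on $\mathbb R^d$ with at most $6d$ bits and cost at most $Cd\log(2d)/(\eta^2R)$. For each $x$ with $\|x\|\le R$, with probability at least $1-\eta$, this plan is stable at $x$ and outputs a point within $R/4$ of $x$.*

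**Theorem 2** *Resolution $r$ is attained by a curved clipped tree of depth*

$$O\Big(p\log\frac1r+\frac wr\,p\log p\Big).$$

Both statements are proved in Appendix B.

## 4 Theoretical Justification - Lower Bounds

The next theorem shows that the gain requires both the clipped gate and the curved boundary (Appendix C).

**Theorem 3** *Suppose a tree of depth $D$ has resolution $r$. Then $D\ge p\log_2(1/r)$. Moreover:*

1. *if it is flat and clipped, then $D\ge p^{3/2}w/(320r)$;*
2. *if it has sigmoid gates, flat or curved, then $D\ge p^2w^2/(100r^2)$.*

The first bound uses the log-concavity of PAM's attentions. The second applies a known comparison between mutual information and Fisher information [12]. Neither argument covers curved clipped gates, for which we prove the following (Appendix D).

**Theorem 4** *Every tree with $(1/w)$-Lipschitz gates and resolution $r$ has depth*

$$\Omega\Big(\frac wr\cdot\frac{p\log p}{(\log\log p)^2}\Big).$$

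**Remark 1** *The construction of Theorem 2 spends about $pw/r$ gates on each of about $\log p$ scales of margin. The proof of Theorem 4 shows that, up to powers of $\log\log p$, every tree must pay this price on each of about $\log p$ scales of gate probability.*

## 5 Conclusions and Future Work

Depth lets polyhedron attention resolve distances far below its buffer width. With clipped gates the required depth grows linearly in $w/r$, and with sigmoid gates it grows quadratically. The nonlinear boundaries proposed in [1] improve the dependence on dimension from $p^{3/2}$ to $p(\log p)^{1-o(1)}$.

We have not closed the $(\log\log p)^2$ gap between Theorems 2 and 4. Our curved gates use exponentially many random points, and it is open whether efficiently computable gates attain the same depth. Finally, the lower bounds concern the locality of attention, so a particular target function may be fitted by a shallower tree.

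# Appendixes

## A Proof of Theorem 1

**Proof:** We treat the coordinates in turn. For $x_i$, start with $[-1,1]$. At step $k=0,\dots,n-1$, discard an outer third of the current interval $[t,t+\Delta_k]$. Here $\Delta_k=2(2/3)^k$, and $n$ is the least integer with $\Delta_n\le r/(3\sqrt p)$. A step fails if it discards $x_i$.

With clipped gates, use $h(x)=x_i-t-\Delta_k/3$ on $N$ consecutive levels. Discard the left third if any left turn occurs, and the right third otherwise. The failure probability is at most $e^{-N\Delta_k/(3w)}$.

With sigmoid gates, use $h(x)=x_i-t-\Delta_k/2$ and follow the majority of the $N$ turns. By Chernoff's bound, the failure probability is at most $\cosh(\Delta_k/(12w))^{-N}$. Note that $\log\cosh u\ge\frac13\min(u,u^2)$ for $u\ge0$.

At step $k$, choose the least $N$ that makes the bound at most $4^{-(n-k)}$. Summing over $k$, one coordinate uses $O(n+w/\Delta_n)$ clipped gates or $O(n+w^2/\Delta_n^2)$ sigmoid gates. Since $w/\Delta_n\ge3\sqrt p$ and $n=O(\log(1/r)+\log p)$, the total depths are as stated.

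Let the anchor consist of the midpoints of the final intervals. If the first failure occurs at step $k$, the error in that coordinate is at most $\Delta_k$. The expected squared error over all coordinates is therefore at most

$$p\Delta_n^2\sum_{j\ge0}(9/16)^j\le r^2/3.$$

Markov's inequality gives Eq. 1. $\square$

## B Proof of Theorem 2

We first prove Lemma 1.

**Proof of Lemma 1:** We use strong induction on $d$, for all $R$ and $\eta$ at once. By scaling, take $R=1$. Put $\kappa=2^{-48}$ and $K_1=\lceil A\log(1/\eta)\rceil$. The absolute constant $A$ is fixed below, and $C$ is chosen after $A$.

**Base Case:** Suppose $\kappa d<K_1$, so that $d=O(\log(1/\eta))$. Take a uniformly shifted grid of cubes of side $1/(4\sqrt d)$. A ball of radius $t$ has volume at most $(2\pi e/d)^{d/2}t^d$, so at most $38^d$ cubes meet $B(0,2)$.

Ask which of these cubes contains the input, with one extra answer for all other cubes, and output the center. This takes $6d$ bits. With $\rho=\eta/(8d^{3/2})$, a union bound over coordinates gives stability with probability at least $1-\eta$. The cost is $48d^{5/2}/\eta=O(d/\eta^2)$.

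**Inductive Step:** Suppose $K_1\le\kappa d$. Let $K_j=2^{j-1}K_1$, and let $m$ be the largest index with $K_m\le\kappa d$. Choose disjoint coordinate sets $I_1,\dots,I_m$ with $|I_j|=K_j$. For $1\le j\le m$, put

$$R_j=\frac14\sqrt{\frac{K_j}d},\qquad \eta_j=\eta\Big(\frac{K_j}d\Big)^{1/8},\qquad \mu_j=\frac{K_j}{400d},$$

and put $\mu_0=\eta/(100d)$. Let $\mathcal P_j$ be independent plans given by induction for $(K_j,R_j,\eta_j)$.

Independently, draw a homogeneous Poisson process $\Lambda\subset\mathbb R^d$ with one expected point in each ball of radius $1/5$. Let $\nu(y)$ be the point of $\Lambda$ nearest to $y$, with ties broken lexicographically.

*The plan.* Start with $u_0=0$. For $j=1,\dots,m$, run $\mathcal P_j$, replacing each of its questions $Q$ of radius $\rho$ by

$$y\mapsto Q\big((y-\nu(y-u_{j-1}))_{I_j}\big),\qquad\text{with radius }\min(\rho,\mu_{j-1}). \tag{5}$$

View its output $v_j$ as a vector supported on $I_j$, and set $u_j=u_{j-1}+v_j$.

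Finally, order $\Lambda$ by norm and ask for the rank of $\nu(y-u_m)$, capped at $2^{4d}$. Give this question radius $\mu_m$, and output the point of that rank.

*Bits and cost.* The plan uses at most $4d+6\sum_jK_j\le4d+12\kappa d\le6d$ bits. Since $1/\min(\rho,\mu)\le1/\rho+1/\mu$, its cost is at most

$$\sum_{j=1}^m\frac{CK_j\log(2K_j)}{\eta_j^2R_j}+\sum_{j=1}^m\frac{6K_j}{\mu_{j-1}}+\frac{4d}{\mu_m}.$$

The first sum is at most

$$\frac{4Cd\log(2d)}{\eta^2}\sum_j\Big(\frac{K_j}d\Big)^{1/4}\le\frac{Cd\log(2d)}{2\eta^2}.$$

In the second sum, the first term is $600K_1d/\eta=O(d/\eta^2)$, and each of the other $O(\log d)$ terms equals $4800d$. The last term is $O(d)$ because $K_m>\kappa d/2$. These implied constants do not depend on $C$, so the cost bound holds for large $C$.

*Correctness.* Fix $x$ with $\|x\|\le1$, and put $z=x-\nu(x)$ and $s=\|z\|$. Then $(5s)^d$ is exponential with mean 1, and $z/s$ is uniform on the sphere.

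For the analysis, define $v_j$ as the output of $\mathcal P_j$ on input $z_{I_j}$, and put $u_j=v_1+\dots+v_j$. We will check that the plan computes these same vectors. Let $\mathcal G$ be the event that all of the following hold:

1. $0.18\le s\le0.22$;
2. $R_j/2\le\|z_{I_j}\|\le R_j$ for every $j$;
3. every $\mathcal P_j$ is stable at $z_{I_j}$, and $\|z_{I_j}-v_j\|\le R_j/4$.

Condition 1 fails with probability at most $0.9^d+e^{-1.1^d}$. Given condition 1, condition 2 holds whenever $\|z_{I_j}\|^2/s^2\in[0.9K_j/d,\,1.1K_j/d]$ for all $j$. By [13, Lemma 2.2], the lower and upper tails have probability at most $\exp(K_j(1-\beta+\log\beta)/2)$, with $\beta=0.9$ and $\beta=1.1$ respectively. Given conditions 1 and 2, condition 3 fails with probability at most $\sum_j\eta_j\le\eta/4$. Hence, for an absolute $c>0$,

$$\Pr(\mathcal G^c)\le\eta/4+O(e^{-cK_1}).$$

For $0\le j\le m$, let $\mathcal H_j$ be the event that $\nu(x)$ is the only point of $\Lambda$ within distance $\|z-u_j\|+2\mu_j$ of $x-u_j$. By the triangle inequality, $\mathcal H_j$ implies

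$$\nu(y-u_j)=\nu(x)\qquad\text{for all }y\in B(x,\mu_j). \tag{6}$$

Condition on $z$ and on the plans $\mathcal P_j$. This determines $\mathcal G$ and every $u_j$. The other points of $\Lambda$ form a Poisson process of the original intensity outside $B(x,s)$.

On $\mathcal G$, the conditional probability that $\mathcal H_0$ fails is at most

$$(5s)^d\big((1+2\mu_0/s)^d-1\big)\le(5s)^d(e^{0.12\eta}-1)\le(5s)^d\eta/4.$$

For $j\ge1$, disjointness of the coordinate sets gives, on $\mathcal G$,

$$\|z-u_j\|^2\le s^2-\frac{R_j^2}4+\frac{R_j^2}{16}\le s^2\Big(1-\frac{3K_j}{16d}\Big).$$

Also $2\mu_j\le sK_j/(32d)$, so

$$\|z-u_j\|+2\mu_j\le s\Big(1-\frac{K_j}{16d}\Big).$$

Thus $\mathcal H_j$ fails with conditional probability at most $(5s)^de^{-K_j/16}$. Taking expectations removes the factor $(5s)^d$ from both bounds.

Finally, $B(0,5/4)$ contains $6.25^d$ points of $\Lambda$ on average. It therefore contains fewer than $2^{4d}$ points, except with probability $0.4^d$. All the failure probabilities sum to at most $\eta/2+O(e^{-c'K_1})$, with $c'>0$ absolute. This is at most $\eta$ when $A$ is large.

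Suppose none of these failures occurs. By Eq. 6 and induction on $j$, each question in Eq. 5 equals $Q((y-\nu(x))_{I_j})$ on $B(x,\mu_{j-1})$. Stage $j$ therefore runs $\mathcal P_j$ on $z_{I_j}$, is stable, and returns $v_j$. The last question is also stable by Eq. 6. It returns $\nu(x)$, which lies within $s<1/4$ of $x$. $\square$

**Proof of Theorem 2:** Let $n$ be the least integer with $4^{-n}\le r/2$. For $k=0,\dots,n-1$, apply Lemma 1 with fresh randomness, centered at the previous output (initially the origin), with

$$R=4^{-k},\qquad\eta=\tfrac1{40}(2/3)^{n-k}.$$

For each input in the unit ball, the combined plan is stable and has error at most $r/2$ with probability at least $0.95$. It uses $O(p\log(1/r))$ bits, and its cost is

$$O\Big(4^np\log p\sum_{j\ge1}(9/16)^j\Big)=O(p\log p/r).$$

To read a question with parameters $(b,\rho)$, begin with all $2^b$ candidate answers. Apply Eq. 4 with independent sets $T$, deleting $T$ after each left turn, until one candidate remains.

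The true answer is never deleted. If the question is constant on $B(x,\rho)$, each wrong answer is deleted with probability at least $\frac14\min(1,\rho/w)$ per step. A union bound on survival shows that the expected number of steps is $O(b(1+w/\rho))$.

Truncate the whole walk at 20 times the sum of these bounds, and use the plan's outputs as anchors. This gives a random tree of depth

$$D=O(p\log(1/r)+(w/r)p\log p).$$

By Markov's inequality, each input reaches an anchor within $r/2$ with probability at least $0.9$.

We remove the randomness of the tree by Newman's sampling argument [11]. Take an $r/(20D)$-net of the unit ball with at most $(60D/r)^p$ points. Sample $M$ independent trees. At a fixed net point, Hoeffding's inequality shows that their average success probability is below $0.8$ with probability at most $e^{-M/50}$. Hence, for a power of two $M=O(p\log(D/r))$, some sample has average success at least $0.8$ at every net point.

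Join these trees under $\log_2M=O(D)$ levels of constant gates $g=1/2$. By Eq. 3 and $r\le w$, every input in the unit ball reaches an anchor within $r$ with probability at least $0.75$. $\square$

## C Proof of Theorem 3

**Proof:** The balls of radius $r$ around the anchors cover the unit ball. Comparing volumes gives $2^Dr^p\ge1$.

For the other bounds, let $X\sim\gamma=N(0,\delta^2I)$ with $\delta=20r/\sqrt p$, and let $L$ be the leaf reached on input $X$. Write $P$ for the law of $(X,L)$, and let $\mathcal E=\{(x,l):\|x-c_l\|\le r\}$. Since $\mathbb E\|X\|^2=400r^2\le0.04$, Markov's inequality and Eq. 1 give

$$P(\mathcal E)\ge0.6. \tag{7}$$

For every measure $\tilde P$ of total mass at most 1 with $P\ll\tilde P$, the log-sum inequality now gives

$$\mathbb E_P\log\frac{dP}{d\tilde P}\ge0.6\log\frac1{\tilde P(\mathcal E)}-\log2. \tag{8}$$

Every ball of radius $r$ has $\gamma$-measure at most

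$$(2\pi e/p)^{p/2}r^p(2\pi\delta^2)^{-p/2}=(e/400)^{p/2}\le e^{-2p}.$$

Taking $\tilde P$ to be the product of the marginals of $P$ bounds the mutual information:

$$I(X;L)\ge p/2. \tag{9}$$

**Flat clipped gates.** Both $g$ and $1-g$ are log-concave, and hence so is every attention $a_n$. Given that the walk visits $n$, the law of $X$ has density proportional to $a_n$ with respect to $\gamma$.

For such a law, the Brascamp–Lieb inequality [14] states that $\operatorname{Var}f\le\delta^2\mathbb E\|\nabla f\|^2$ for every Lipschitz $f$. So the gate at $n$ has conditional variance at most $t^2$, where $t=\delta/w$.

We claim that the turn at $n$ carries at most $8t$ information about $X$. This is immediate if $t>1/4$. Otherwise, by symmetry between the branches, assume that the conditional mean $\bar g$ is at most $1/2$, and put $q=\bar g+t$. Write $\operatorname{kl}$ for the relative entropy between Bernoulli laws. The information is at most

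$$\mathbb E\operatorname{kl}(g\|q)\le\frac{\mathbb E(g-q)^2}{q(1-q)}\le\frac{2t^2}{t/4}=8t.$$

The chain rule gives $I(X;L)\le8D\delta/w$. With Eq. 9, this proves part 1.

**Sigmoid gates.** The Gaussian logarithmic Sobolev inequality [15] states that

$$\operatorname{KL}(\mu\|\gamma)\le\frac{\delta^2}2\,\mathbb E_\mu\Big\|\nabla\log\frac{d\mu}{d\gamma}\Big\|^2.$$

Applying it to the law of $X$ given each leaf yields $I(X;L)\le\frac{\delta^2}2\mathbb E\|\nabla\log a_L(X)\|^2$.

For almost every fixed $x$, the vector $\nabla\log a_n(x)$ is a martingale along the walk. Since $\|\nabla g\|\le g(1-g)/w$, each increment has conditional second moment

$$\frac{\|\nabla g\|^2}{g(1-g)}\le\frac1{4w^2}.$$

Thus $I(X;L)\le D\delta^2/(8w^2)$. With Eq. 9, this proves part 2. $\square$

## D Proof of Theorem 4

Two inputs at distance $3r$ have disjoint sets of successful leaves, so their leaf distributions are at total variation distance at least $1/3$. Eq. 3 gives $D\ge w/(9r)$. This proves the theorem for bounded $p$, and we may assume that $p$ exceeds a large absolute constant.

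We keep the notation of Appendix C. From here on, resolution is used only through Eq. 7, which is unchanged when $x$, the anchors, $r$, $\delta$ and $w$ are rescaled together. We may therefore take $w=1$ and $r\le1$. Put $J=p/r$.

The following lemma is an exponential variant of the integration by parts behind the van Trees inequality [17].

**Lemma 2** *Let $1\le\lambda J\le p$. Let $\tilde a_l$ be positive Lipschitz functions, put $S_l=\nabla\log\tilde a_l$, and suppose that*

$$\sum_l\tilde a_l(x)\cosh(\lambda\|S_l(x)\|)\le1\quad\text{for almost every }x. \tag{10}$$

*Then the measure $\tilde P(dx,l)=\tilde a_l(x)\gamma(dx)$ satisfies $\tilde P(\mathcal E)\le11e^{-\lambda J/40}$.*

**Proof:** Write $\tilde{\mathbb E}$ for integration against $\tilde P$, and define

$$t=\|x-c_l\|,\qquad\chi=e^{-J\max(t-r,0)/10},\qquad G=\frac J{10}+\|S_l\|+\frac{\|x\|}{\delta^2}.$$

Multiply the vector field $(x-c_l)\chi\tilde a_l$ by the Gaussian density. Its divergence integrates to zero. Summing over $l$ gives

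$$p\,\tilde{\mathbb E}\chi\le\tilde{\mathbb E}[t\chi G].$$

Let $\mathcal B$ be the set where $t>2r$, or $\|S_l\|>J/20$, or $\|x\|>2\delta\sqrt p$. Since $\sqrt p/\delta=J/20$, we have $tG\le p/2$ outside $\mathcal B$. By the Cauchy–Schwarz inequality,

$$\frac p2\,\tilde{\mathbb E}\chi\le\big(\tilde{\mathbb E}G^2\big)^{1/2}\big(\tilde{\mathbb E}[t^2\chi^2\mathbf 1_{\mathcal B}]\big)^{1/2}. \tag{11}$$

Eq. 10 has three consequences:

- the $x$-marginal of $\tilde P$ is at most $\gamma$;
- $\tilde{\mathbb E}\|S_l\|^2\le2/\lambda^2\le2J^2$;
- $\tilde P(\|S_l\|>J/20)\le2e^{-\lambda J/20}$.

The first two give $(\tilde{\mathbb E}G^2)^{1/2}\le2J$.

Because $p\ge10$, the function $t\chi$ decreases for $t\ge r$. It is therefore at most $r$ everywhere, and at most $2re^{-p/10}$ when $t>2r$. Gaussian concentration gives $\gamma(\|x\|>2\delta\sqrt p)\le e^{-p/2}$. Hence

$$\tilde{\mathbb E}[t^2\chi^2\mathbf 1_{\mathcal B}]\le r^2\big(4e^{-p/5}+2e^{-\lambda J/20}+e^{-p/2}\big)\le7r^2e^{-\lambda J/20}.$$

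Substitute both bounds into Eq. 11, and use $\chi=1$ on $\mathcal E$. $\square$

**Proof of Theorem 4:** Fix $\lambda$ with $p^{1/3}\le\lambda J\le p^{2/3}$. Put $\alpha=2\log\log p$ and $\tau=\alpha\lambda$. Since $\lambda\le p^{-1/3}$, we may assume that $\alpha\ge6$ and $\tau\le1/4$.

*Step 1: modifying the attentions.* For $0\le m\le1/2$, define

$$\psi(m)=\begin{cases}e^{-(\tau-m)/(2\lambda)},&m\le\tau,\\ \tau/m,&m\ge\tau,\end{cases}\qquad q(m)=\begin{cases}\tau\psi(m),&m\le\tau,\\ m,&m\ge\tau.\end{cases}$$

Both functions are positive and Lipschitz, and $q\le1/2$. Differentiating on each piece and using $\tau\ge2\lambda$ gives

$$|\psi'|\le\frac\psi{2\lambda},\qquad0\le\frac{q'}q\le\frac1{2\lambda},\qquad\frac{2(q')^2}q\le\frac{\tau\psi}{2\lambda^2}. \tag{12}$$

At a node with gate $g$, let $m(x)=\min(g(x),1-g(x))$. Give the less likely branch the weight $q(m)e^{-\tau\psi(m)}$, and the other branch the weight $(1-q(m))e^{-\tau\psi(m)}$. The two weights agree when $m=1/2$, so each branch weight is Lipschitz in $x$. Let $\tilde a_l$ be the product of the weights on the path to $l$.

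*Step 2: verifying Eq. 10.* We use Pinelis's potential $F(S)=\cosh(\lambda\|S\|)$ [16]. It satisfies

$$\nabla^2F\preceq\lambda^2FI,\qquad F(S+v)\le e^{\lambda\|v\|}F(S).$$

Fix a node, and fix $x$ outside a null set so that the derivatives below exist and obey the bounds from Eq. 12. Choose a branch with the probabilities $q$ and $1-q$. Let $\xi$ be the gradient in $x$ of the logarithm of the chosen probability. Then $\mathbb E\xi=0$, and Eq. 12 gives

$$\lambda\|\xi\|\le\tfrac12,\qquad\lambda^2\mathbb E\|\xi\|^2\le\tfrac12\tau\psi.$$

By Taylor's theorem, for every vector $S$,

$$\mathbb EF(S+\xi)\le F(S)\big(1+\tfrac14e^{1/2}\tau\psi\big)\le F(S)e^{\tau\psi/2}.$$

The logarithm of the full branch weight has gradient $\xi-\tau\nabla(\psi\circ m)$, and $\lambda\tau\|\nabla(\psi\circ m)\|\le\tau\psi/2$. Therefore

$$e^{-\tau\psi}\,\mathbb EF\big(S+\xi-\tau\nabla(\psi\circ m)\big)\le F(S).$$

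So the sum of $\tilde aF(\nabla\log\tilde a)$ over the two children of a node is at most its value at that node. Its value at the root is 1, which proves Eq. 10. Lemma 2 and Eq. 8 now give, for large $p$,

$$\mathbb E_P\log\frac{a_L(X)}{\tilde a_L(X)}\ge0.6\Big(\frac{\lambda J}{40}-\log11\Big)-\log2\ge\frac{\lambda J}{100}. \tag{13}$$

*Step 3: bounding the change at each node.* Let $m_1,m_2,\dots$ be the values of $m(X)$ along the original walk. By the chain rule, the left side of Eq. 13 equals

$$\mathbb E_P\sum_i\big[\operatorname{kl}(m_i\|q(m_i))+\tau\psi(m_i)\big].$$

For $m\ge\tau$, the bracket equals $\tau^2/m$.

For $m\le\tau$, we have $m\log(m/q)\le m\log(\tau/q)\le\alpha m/2$ and $-\log(1-q)\le2q$. Convexity on $[0,\tau]$ also gives $\psi(m)\le e^{-\alpha/2}+m/\tau$, where $e^{-\alpha/2}=1/\log p$. So the bracket is at most

$$\frac{\alpha m}2+3\tau\psi(m)\le\alpha m+\frac{3\tau}{\log p}.$$

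Combining the two cases with Eq. 13 and dividing by $\lambda$, we obtain

$$\frac J{100}\le\mathbb E_P\sum_i\Big[\alpha^2\min\Big(\frac{m_i}\tau,\frac\tau{m_i}\Big)+\frac{3\alpha}{\log p}\Big], \tag{14}$$

where the minimum is 0 if $m_i=0$.

*Step 4: summing over scales.* The law of the $m_i$ does not depend on $\lambda$. Apply Eq. 14 with $\lambda=2^jp^{1/3}/J$ for $0\le j<n$, where $n=\lfloor\frac13\log_2p\rfloor\le\log p$.

The corresponding thresholds $\tau_j$ double at each step, so $\sum_j\min(m/\tau_j,\tau_j/m)\le4$ for every $m$. Adding the $n$ inequalities gives

$$\frac{nJ}{100}\le D(4\alpha^2+3\alpha).$$

In the original units $J=pw/r$, which proves the theorem. $\square$
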